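\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\begin{frontmatter}

\title{Long-time Average Cost under Small Feedback:
A Short Proof of the Huang--Chernyshenko Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the small-feedback theorem of Huang and
Chernyshenko. For a polynomial system with polynomial cost, their
sum-of-squares design produces a controller $\epsilon\bfu_1$ and constants
$C_0$ and $C_1$. The theorem says that if $C_1<0$, $0<\kappa<1$, and the
closed-loop trajectories stay in a bounded set independent of $\epsilon$, then
the long-time average cost is at most $C_0+\epsilon\kappa C_1$ for small
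$\epsilon>0$. The original proof splits the phase space by means of a limiting
argument. Here that argument is replaced by one inequality, a weighted sum of
the two design constraints. Under the same assumptions this gives the stronger
bound $C_0+\epsilon C_1+M\epsilon^2$, with an explicit constant $M$ and an
explicit range of $\epsilon$. The argument extends to the higher-order
truncations of the design. Two scalar examples show that the quadratic term
cannot be dropped and that the bounded set cannot be allowed to depend
arbitrarily on $\epsilon$.
\end{abstract}

\begin{keyword}
Sum of squares; Long-time average; Small feedback; $\mathcal S$-procedure
\end{keyword}

\end{frontmatter}

\section{Introduction}

When a system cannot be stabilized at an acceptable price, one can still try to
lower the long-time average of a cost. Such averages are hard to compute, and
it was suggested in \cite{CGHP} that the controller should instead minimize an
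upper bound on the average. For polynomial systems, bounds can be certified by
a tunable function found through sum-of-squares (SOS) programming. The search
for the controller and the tunable function together is, however, not convex.

Huang and Chernyshenko \cite{HC} dealt with this by expanding the controller,
the tunable function and the bound in a small parameter $\epsilon$, and finding
the coefficients one order at a time. The polynomial that has to be
non-positive becomes $F_0+\epsilon F_1+\cdots$. The first two steps of their
algorithm A-II ensure that $F_0\le0$ and $F_1\le S_0F_0$, where the polynomial
multiplier $S_0$ may take either sign. Since $F_1$ can then be positive, the
truncated design needs a justification. This is supplied by their main result
\cite[Theorem~2]{HC}: for trajectories in a fixed bounded domain and small
$\epsilon$, the first-order controller secures any prescribed fraction
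$\kappa\in(0,1)$ of the formally predicted reduction of the bound.

The proof in \cite{HC} keeps only one consequence of the second constraint,
namely that $F_1\le0$ where $F_0=0$. It introduces shrinking neighbourhoods of
this zero set, passes to the limit in the maximum of $F_1$ over them, selects a
neighbourhood depending on $\kappa$, and makes separate estimates inside and
outside it. A version of the theorem for expensive control appeared later
\cite[Theorem~1]{HJLCT}. We have not examined the appendix that contains its
proof, so our comparison of proofs refers to \cite{HC}.

In the present paper the multiplier is kept. Then
\[
F_0+\epsilon F_1\le(1+\epsilon S_0)F_0\le0
\quad\text{wherever}\quad 1+\epsilon S_0\ge0,
\]
and on a bounded domain the last condition holds for all small $\epsilon$. This
line replaces all four steps just listed. The framework and the constraints are
those of \cite{HC}, and the time-averaging step comes from \cite{CGHP}. Adding
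constraints with non-negative weights is the usual mechanism of the
$\mathcal S$-procedure. The closest earlier suggestion known to us is
\cite[Remark~2]{HJLCT}, which proposes reusing the two SOS constraints to relax
a further numerical optimization of the bound. Our contribution is the
observation that an explicit combination of them already proves the theorem. No
result from the cited papers is assumed in the proofs.

Section~\ref{sec:background} recalls the two tools that are needed, and
Section~\ref{sec:problem} states the theorem to be proved. The proof and its
extension to higher orders are in Section~\ref{sec:bound}.
Section~\ref{sec:examples} contains the examples, and
Section~\ref{sec:conclusion} sums up.

\section{Background}\label{sec:background}

\subsection{SOS of polynomials}

A polynomial is SOS if it can be written as $p_1^2+\dots+p_k^2$ with real
polynomials $p_i$. This property can be imposed by semidefinite programming,
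which is why it is used in the design. In the proofs we need only that an SOS
polynomial is non-negative.

\subsection{Bounding a long-time average with a tunable function}

Let $\cD\subset\mathbb R^n$ be compact. We say that a trajectory $\bfx(t)$,
$t\ge0$, \emph{eventually stays in $\cD$} if $\bfx(t)\in\cD$ for all large $t$.
As in \cite{TGD}, the long-time average of a cost $\Phi$ along the trajectory
is defined by
\[
\bar\Phi=\limsup_{T\to\infty}\frac1T\int_0^T\Phi\,dt,
\]
so that the existence of a limit need not be assumed. Any polynomial $V(\bfx)$
is bounded along a trajectory that eventually stays in $\cD$. Hence
$T^{-1}\int_0^T\dot V\,dt=[V(\bfx(T))-V(\bfx(0))]/T\to0$, and for any constant
$B$,
\begin{equation}\label{eq:average}
\dot V+\Phi\le B\ \text{ for all large }t
\quad\Longrightarrow\quad\bar\Phi\le B.
\end{equation}
This is the bounding principle of \cite{CGHP}.

\section{Problem Formulation}\label{sec:problem}

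Let $\bff(\bfx)$, $\bfg(\bfx)$ and the cost $\Phi(\bfx,\bfu)$ be polynomial,
and let the state evolve by
\begin{equation}\label{eq:system}
\dot\bfx=\bff(\bfx)+\bfg(\bfx)\bfu,\qquad
\bfx\in\mathbb R^n,\quad\bfu\in\mathbb R^m.
\end{equation}
For a feedback $\bfu(\bfx)$, a tunable function $V(\bfx)$ and a constant $C$,
put
\begin{equation}\label{eq:F}
F=(\bff+\bfg\bfu)\cdot\nabla V+\Phi(\bfx,\bfu)-C.
\end{equation}
Along closed-loop trajectories $F=\dot V+\Phi-C$. The first-order design takes
\[
\bfu=\epsilon\bfu_1,\qquad V=V_0+\epsilon V_1,\qquad C=C_0+\epsilon C_1,
\]
with $\bfu_1,V_0,V_1$ polynomial in $\bfx$. Then $F$ is a polynomial in
$(\bfx,\epsilon)$, and collecting powers of $\epsilon$ gives
\begin{equation}\label{eq:expansion}
F=F_0(\bfx)+\epsilon F_1(\bfx)+\epsilon^2w(\bfx,\epsilon),
\end{equation}
where $w$ is a polynomial and
\begin{align*}
F_0&=\bff\cdot\nabla V_0+\Phi(\bfx,0)-C_0,\\
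F_1&=\bff\cdot\nabla V_1+\bfg\bfu_1\cdot\nabla V_0
     +\frac{\partial\Phi}{\partial\bfu}(\bfx,0)\,\bfu_1-C_1.
\end{align*}
The problems $O_0$ and $O_1''$ of \cite{HC} require $-F_0$ and $-F_1+S_0F_0$ to
be SOS, for some polynomial $S_0(\bfx)$ of unrestricted sign. Every feasible
point of these problems, optimal or not, therefore satisfies
\begin{equation}\label{eq:constraints}
F_0\le0,\qquad F_1\le S_0F_0.
\end{equation}

Theorem~2 of \cite{HC} asserts that, for this design, if the closed-loop
trajectories are bounded, $C_1<0$ and $\kappa\in(0,1)$, then
$\bar\Phi\le C_0+\epsilon\kappa C_1$ for all sufficiently small $\epsilon>0$.
Boundedness is understood here as it is in the proof given in \cite{HC}: the
trajectories lie in one bounded domain $\cD$, fixed before $\epsilon$ is
chosen. Section~\ref{sec:uniform} shows that the assertion is false if
boundedness is assumed only for each $\epsilon>0$ separately. Passing to the
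closure, we take $\cD$ compact. If the trajectories merely approach a fixed
bounded set, $\cD$ can be any compact neighbourhood of its closure.

\section{Bound of long-time average cost for controlled polynomial systems}
\label{sec:bound}

\subsection{The first-order controller}

Polynomials are bounded on compact sets, so there are constants $L\ge1$ and
$M>0$ with
\begin{equation}\label{eq:LM}
S_0\ge-L\ \text{ on }\cD,\qquad w\le M\ \text{ on }\cD\times[0,1].
\end{equation}
The following statement contains \cite[Theorem~2]{HC}.

\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:constraints} holds on a compact set $\cD$. Let $L,M$ be
as in \eqref{eq:LM}, and let $0<\epsilon\le1/L$. Then every trajectory of
\eqref{eq:system} with $\bfu=\epsilon\bfu_1$ that eventually stays in $\cD$
satisfies
\begin{equation}\label{eq:main}
\bar\Phi\le C_0+\epsilon C_1+M\epsilon^2.
\end{equation}
If in addition $C_1<0$, $\kappa\in(0,1)$ and
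$\epsilon\le(1-\kappa)|C_1|/M$, then
$\bar\Phi\le C_0+\epsilon\kappa C_1<C_0$.
\end{theorem}

\begin{proof}
On $\cD$ we have $1+\epsilon S_0\ge0$, so \eqref{eq:expansion}--\eqref{eq:LM}
give
\[
\dot V+\Phi-C_0-\epsilon C_1
=F_0+\epsilon F_1+\epsilon^2w
\le(1+\epsilon S_0)F_0+M\epsilon^2
\le M\epsilon^2.
\]
Averaging in time as in \eqref{eq:average} yields \eqref{eq:main}. Under the
additional assumptions $M\epsilon^2\le-\epsilon(1-\kappa)C_1$, which gives the
last claim.
\end{proof}

This completes the proof of the small-feedback theorem. Nothing in the rest of
the paper is needed for it.

\begin{remark}
In \cite[Theorem~1]{HJLCT} the cost is
$\Phi_0(\bfx)+\bfu^T\Psi(\bfx)\bfu/\epsilon$, with $\Phi_0$ and $\Psi$
polynomial. For $\bfu=\epsilon\bfu_1$ it equals
$\Phi_0+\epsilon\bfu_1^T\Psi\bfu_1$. Thus \eqref{eq:expansion} holds with the
$F_0,F_1$ of that paper and with $w=\bfg\bfu_1\cdot\nabla V_1$. The design
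constraints there again imply \eqref{eq:constraints}, so for trajectories that
eventually stay in $\cD$ the proof applies unchanged.
\end{remark}

\begin{remark}
The design always supplies $S_0$. The bound $C_0+\epsilon\kappa C_1$ can
nevertheless be recovered from Theorem~\ref{thm:main} using only the weaker
information retained in \cite{HC}: on $\cD$, $F_0\le0$, and $F_1\le0$ wherever
$F_0=0$. Let $C_1<0$ and $\eta=(1-\kappa)|C_1|/2$. On the compact set
$\{\bfx\in\cD:F_1\ge\eta\}$ we have $F_0<0$, so $F_1\le-LF_0$ there for some
$L\ge1$. Hence $F_1-\eta\le-LF_0$ on all of $\cD$. Theorem~\ref{thm:main}, with
$S_0=-L$ and with $C_1+\eta$ in place of $C_1$, now gives
$\bar\Phi\le C_0+\epsilon(C_1+2\eta)=C_0+\epsilon\kappa C_1$ for
$\epsilon\le\min\{1/L,\eta/M\}$. This construction of a multiplier is the
familiar compactness argument for Finsler's lemma \cite{Finsler}, and it
corresponds to the splitting of $\cD$ in \cite{HC}.
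\end{remark}

\subsection{Controllers of higher order}

It is indicated in \cite{HC} that the truncated design works for small
$\epsilon$ in general, but the proof there is given for the first order only.
Keeping the multipliers handles every order $N\ge1$. Take
\begin{equation}\label{eq:orderN}
\bfu=\sum_{i=1}^N\epsilon^i\bfu_i,\qquad
V=\sum_{i=0}^N\epsilon^iV_i,\qquad
C=\sum_{i=0}^N\epsilon^iC_i,
\end{equation}
with $\bfu_i,V_i$ polynomial. Then \eqref{eq:F} becomes
$F=\sum_{i=0}^N\epsilon^iF_i(\bfx)+\epsilon^{N+1}w_N(\bfx,\epsilon)$ with
polynomials $F_i$ and $w_N$. The SOS constraints in steps $0,\dots,N$ of
algorithm A-II imply
\begin{equation}\label{eq:constraintsN}
F_i\le\sum_{j<i}S_{ij}F_j,\qquad i=0,\dots,N,
\end{equation}
where the $S_{ij}(\bfx)$ are polynomials of unrestricted sign and an empty sum
is zero.

\begin{theorem}\label{thm:higher}
Suppose that \eqref{eq:constraintsN} holds on a compact set $\cD$. Choose $L$
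and $M$ so that all $|S_{ij}|\le L$ on $\cD$ and $w_N\le M$ on
$\cD\times[0,1]$, and let $0<\epsilon\le1/(2L+2)$. Then every trajectory of
\eqref{eq:system} with the controller \eqref{eq:orderN} that eventually stays
in $\cD$ satisfies
\[
\bar\Phi\le\sum_{i=0}^N\epsilon^iC_i+M\epsilon^{N+1}.
\]
\end{theorem}

\begin{proof}
For $j=N,N-1,\dots,0$ define the weights
$\lambda_j=1+\sum_{i=j+1}^N\epsilon^{i-j}S_{ij}\lambda_i$. On $\cD$ they lie in
$[0,2]$. Indeed, $\lambda_N=1$, and if the claim holds for all $i>j$, then
$|\lambda_j-1|\le2L\epsilon/(1-\epsilon)\le1$. Comparing the coefficients of
each $F_j$ and then using \eqref{eq:constraintsN}, we find
\[
\sum_{i=0}^N\epsilon^iF_i
=\sum_{i=0}^N\epsilon^i\lambda_i\Bigl(F_i-\sum_{j<i}S_{ij}F_j\Bigr)\le0
\quad\text{on }\cD.
\]
Hence $F\le M\epsilon^{N+1}$ on $\cD$, and \eqref{eq:average} finishes the
proof.
\end{proof}

\begin{remark}
Beyond the first order, sign conditions on zero sets would not give this
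estimate of $F$. For instance, $F_0=-x^2$, $F_1=2x$ and $F_2=0$ satisfy
$F_0\le0$, and $F_1=F_2=0$ where $F_0=0$. Yet
$F_0+\epsilon F_1+\epsilon^2F_2$ equals $\epsilon^2$ at $x=\epsilon$, which is
not $O(\epsilon^3)$.
\end{remark}

\section{Illustrative examples}\label{sec:examples}

\subsection{Size of the remainder}

Consider a Landau amplitude equation whose growth rate is controlled:
\[
\dot x=x-x^3+xu,\qquad\Phi=x^2+u^2.
\]
Take $V_0=x^2/2$, $C_0=1$, $u_1=-1$, $V_1=-x^2/2$ and $C_1=-1$. The value of
$C_0$ is optimal, since $x=1$ is an uncontrolled equilibrium with cost $1$.
Substitution gives
\[
F_0=-(x^2-1)^2,\qquad F_1=(x^2-1)^2,\qquad w=1+x^2,
\]
so both SOS constraints hold with $S_0=-1$. A multiplier taking negative values
is unavoidable here. For any $V_1$ and $u_1$ one has $F_1(0)=-C_1$, and since
$F_0(0)=-1$, \eqref{eq:constraints} forces $S_0(0)\le C_1$.

For $0<\epsilon<1$, every non-zero closed-loop trajectory tends to
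$\pm\sqrt{1-\epsilon}$. Theorem~\ref{thm:main} applies with $\cD=[-1,1]$, $L=1$
and $M=2$, and gives $\bar\Phi\le1-\epsilon+2\epsilon^2$. The exact value on
these trajectories is
\[
\bar\Phi=1-\epsilon+\epsilon^2.
\]
Thus the order $\epsilon^2$ of the remainder in \eqref{eq:main} cannot be
improved in general, and $\kappa=1$ is not admissible.

\subsection{The boundedness assumption}\label{sec:uniform}

Now consider the unstable plant $\dot x=x+u$ with $\Phi=(x+1)^2$, and take
\[
V_0=-\tfrac12x^2-2x,\quad C_0=1,\quad u_1=1-x^3,\quad
V_1=x-\tfrac23x^3-\tfrac14x^4,\quad C_1=-2.
\]
Then $F_0$ and $F_1$ vanish identically, so both SOS constraints hold. The
value of $C_0$ is again optimal, because of the uncontrolled equilibrium $x=0$.
For each $\epsilon>0$ all trajectories of the closed loop
$\dot x=x+\epsilon(1-x^3)$ are bounded for $t\ge0$. However, the right-hand
side is positive on $[0,\epsilon^{-1/2}]$. The trajectory starting at $x=0$
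therefore converges to an equilibrium beyond $\epsilon^{-1/2}$, and it has
$\bar\Phi>1/\epsilon$. Boundedness for each $\epsilon>0$ separately is thus not
sufficient.

\section{Conclusion}\label{sec:conclusion}

The small-feedback theorem of \cite{HC} follows by adding the design
constraints $F_0\le0$ and $F_1-S_0F_0\le0$ with the weights $1+\epsilon S_0$
and $\epsilon$, and averaging in time. For trajectories that eventually stay in
a fixed compact set, this also gives an explicit range of $\epsilon$, a
remainder of the optimal order $\epsilon^2$, and a corresponding bound for
every finite truncation of the design. As in \cite{HC}, the confinement of the
closed-loop trajectories is an assumption, to be verified separately in each
application.

\end{document}
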